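# Exact Noise Thresholds in the Lyapunov Criterion for Finite-time Attraction of Random Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study random nonlinear systems that have a finite-time Lyapunov function with decay constant $c_1$ and noise gain $c_2$. The known criterion for reaching the origin requires $c_1>2c_2\sqrt K$, where $K$ bounds the noise power. For every locally integrable noise we find the exact constant that replaces $2\sqrt K$, both for all such systems and for those whose noise gain varies slowly at infinity. Only the case of equality is left open. In the second class, which contains the asymptotically stable homogeneous systems of negative degree, the constant for stationary ergodic Gaussian noise is the norm of its mean, whatever its variance. For this class and noise we also bound the tail of the settling time. When the noise is scalar and centered with nonnegative covariance, the bound is sharp up to the constant in the exponent, and it yields a necessary and sufficient condition for a finite mean settling time throughout the class.

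## I. INTRODUCTION

Finite-time stability has a well developed Lyapunov theory for deterministic systems [2] and for Itô systems [3]. The Itô criteria have been extended to weaker generator inequalities [4], indefinite generators [5] and fixed-time convergence [6]. They do not apply to random differential equations (RDE), whose disturbance has ordinary sample paths and need not be Markovian. Stability theory for RDE goes back to [7], and was developed in [8] and in extensions such as [9]. Ergodicity of discrete-time systems with autoregressive noise was recently studied in [10]. These works concern asymptotic behavior.

The closest result is Theorem 1 of Sanjari and Tahmasebi [1]. It assumes that $\sup_tE|\xi(t)|^2<K$ and that $|\xi|^2$ obeys a weak law of large numbers. Under the Lyapunov inequalities (2) below and $c_1>2c_2\sqrt K$, it states that the settling time is almost surely finite, and it gives a bound on its mean. We know of no finite-time criterion for RDE that identifies the exact admissible noise level.

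Deterministic averaging suggests that power is not the right measure of the noise. Homogeneous systems of negative degree remain ultimately bounded under suitable zero-mean perturbations of large amplitude [11], [12]. However, averaging works only far from the origin, so it does not show that the origin is reached.

This paper makes three contributions.

1. For an arbitrary locally integrable noise we define constants $\Lambda\le\Lambda_0$. The threshold for the class of all systems satisfying the Lyapunov conditions is $c_1=c_2\Lambda_0$. If the noise gain also varies slowly at infinity, it is $c_1=c_2\Lambda$. Both are exact for each individual noise, with time-varying systems as counterexamples. Under the noise hypotheses of [1], $\Lambda_0<\sqrt K$.
2. We compute $\Lambda$ for stationary ergodic noises that are Gaussian or sticky, the latter including finite Markov chains. For centered Gaussian noise $\Lambda=0$, so systems in the second class need no smallness condition.
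3. We show that the bound on the mean settling time in [1] fails under the hypotheses stated there. We replace it by tail and moment bounds for ergodic Gaussian noise and slowly varying gain.

Section II gives the assumptions and defines the two constants. Section III contains the theorems and proofs. Section IV treats examples, and Section V concludes.

**Notation**: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. $\mathcal K_\infty$ is the set of increasing homeomorphisms of $\mathbb R_+$. Subscripts $x,t$ denote partial derivatives, and $s_+=\max\{s,0\}$. The initial time is $0$, and stationary processes are indexed by $\mathbb R$.

## II. SYSTEM DESCRIPTION AND PROBLEM STATEMENT

The system under study is

$$\dot x=f(x,t)+g(x,t)\xi(t),\qquad x(0)=x_0\in\mathbb R^n,\quad \xi(t)\in\mathbb R^l. \tag{1}$$

**Assumption 1**: $\xi$ is a measurable process with locally integrable paths. The maps $f,g$ are continuous in $x$, measurable in $t$, bounded on bounded sets, and zero at $x=0$.

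**Assumption 2**: There are a $C^1$ function $V$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, a continuous $r:(0,\infty)\to(0,\infty)$ and constants $c_1,c_2>0$ such that $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ and

$$V_xf\le-c_1r(V),\qquad |V_xg|\le c_2r(V)\qquad(x\ne0). \tag{2}$$

Moreover, $\theta(v)=\int_0^vds/r(s)$ is finite and tends to infinity with $v$.

These are the Lyapunov hypotheses of [1], without any relation between $c_1$ and $c_2$. We have made explicit the regularity of $r$ and the condition $\theta(\infty)=\infty$. The proof in [1] uses them to differentiate $\theta$ and to exclude explosion. No rank condition is imposed on $g$.

Put $W=\theta(V)$, $W_0=W(x_0)$ and $b=(W_xg)^\top$. We call $b$ the *noise gain*. Along a solution, away from the origin,

$$\dot W\le-c_1+b\cdot\xi,\qquad |b|\le c_2. \tag{3}$$

The next assumption is used only where it is stated.

**Assumption 3** (slow variation at infinity): For every $\delta>0$ there are $R>0$ and a $C^1$ map $\beta(x,t)\in\mathbb R^l$ such that, for $W(x)>R$ and $t\ge0$,

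$$|b-\beta|\le\delta,\qquad|\beta_t+\beta_xf|\le\delta,\qquad\|\beta_xg\|\le\delta .$$

It holds, for instance, if $b$ tends to a constant as $|x|\to\infty$, uniformly in $t$. It also holds for the homogeneous systems of Corollary 1.

Solutions are understood pathwise, in the sense of Carathéodory. We neither assume nor assert uniqueness, and our upper bounds hold for every solution. A solution that reaches the origin is continued by zero. This is automatic when solutions are unique, as in the setting of [1], and also under Lemma 1(b).

**Definition 1**: The settling time is $T=\inf\{t\ge0:x(t)=0\}$. System (1) is *finite-time attractive* if, almost surely, $T<\infty$ for every $x_0$ and every solution.

This implies global finite-time stability in probability as defined in [1, Definition 3].

**Lemma 1**: Let Assumptions 1 and 2 hold.

(a) Solutions exist on $[0,\infty)$, and $T\le t$ whenever $W_0+c_2\int_0^t|\xi|\le c_1t$.

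(b) Suppose that $\xi$ has locally bounded paths and that $b\to0$ as $x\to0$, uniformly in $t$. Then no solution can leave the origin. Moreover, for each $\varepsilon>0$ and all sufficiently small $x_0$, $P\{\sup_tV(x(t))\le V(x_0)\}\ge1-\varepsilon$. In particular, the origin is stable in probability.

**Proof:** Carathéodory's theorem gives local existence. Since $W$ is proper, integrating (3) proves (a).

For (b), suppose $|\xi|\le M$ on $[0,t]$. There is $\delta=\delta(M)>0$ such that $\dot W\le-c_1/2$ on this interval whenever $0<W\le\delta$. Hence $W$ cannot leave zero. Now take $t=1$ and choose $M$ so that $|\xi|\le M$ on $[0,1]$ with probability at least $1-\varepsilon$. On this event $W$ decreases to zero by time $1$ if $W_0<\min\{\delta,c_1/2\}$. ∎

For a compact interval $I$ and $H\ge1$, let

$$N_H(\xi;I)=\max\Big\{\frac1H\int_I|\xi|,\ \inf_{z}\int_I|\xi-\dot z|\Big\},$$

where $z:I\to\mathbb R^l$ ranges over absolutely continuous functions with $|z|\le H$. The infimum is a form of the truncated variation [13] of $\int\xi$. The following properties are immediate; for the last one, extend $z$ by constants.

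- (N1) $N_H$ is nonincreasing in $H$ and nondecreasing in $I$, and $N_1(\xi;I)=\int_I|\xi|$.
- (N2) $|N_H(\xi;I)-N_H(\eta;I)|\le\int_I|\xi-\eta|$.
- (N3) $N_H(\xi;I')\le N_H(\xi;I)+\int_{I'\setminus I}|\xi|$ for $I\subset I'$.

**Definition 2**: A *gauge* is an unbounded, nondecreasing, right-continuous function $a:[1,\infty)\to\{1,2,\dots\}$. For $\tau\ge1$ set

$$M_a(\tau)=M_a(\tau;\xi)=\sup_{1\le u\le\tau}\frac1uN_{a(u)}(\xi;[\tau-u,\tau]).$$

By (N1)–(N3), this is a process with continuous paths. Define

$$\Lambda_0=\operatorname*{ess\,sup}_\omega\ \liminf_{t\to\infty}\frac1t\int_0^t|\xi|,\qquad \Lambda=\sup_a\ \operatorname*{ess\,sup}_\omega\ \liminf_{\tau\to\infty}M_a(\tau).$$

Thus $M_a(\tau)$ looks backward from $\tau$ and ignores larger oscillations as the window grows.

**Remark 1**: Always $\Lambda\le\Lambda_0$. Indeed, for $\lambda>\Lambda_0$ the function $\int_0^t|\xi|-\lambda t$ is almost surely unbounded below. It therefore has arbitrarily late record minima $\tau$, and $M_a(\tau)\le\lambda$ at each of them. This is the argument of Pliss's lemma [14].

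The noise hypotheses of [1] are that $K':=\sup_tE|\xi(t)|^2<K$ and that $t^{-1}\int_0^t|\xi|^2-E|\xi(t)|^2\to0$ in probability. Passing to an almost surely convergent subsequence and using the Cauchy–Schwarz inequality gives $\Lambda_0\le\sqrt{K'}<\sqrt K$. ∎

## III. MAIN RESULTS

We first establish the thresholds, then compute them, and finally estimate the settling time.

**Theorem 1:** Let $\xi$ be any noise as in Assumption 1, and let $c_1,c_2>0$.

(i) If $c_1>c_2\Lambda_0$, every system satisfying Assumptions 1 and 2 with these constants is finite-time attractive.

(ii) If $c_1>c_2\Lambda$, every system satisfying Assumptions 1–3 with these constants is finite-time attractive.

(iii) If $c_1<c_2\Lambda_0$, there is a time-varying system in $\mathbb R^{2l+1}$, satisfying Assumptions 1 and 2 with these constants, such that $P\{T=\infty\}>0$ for some $x_0$. If $c_1<c_2\Lambda$, it can be chosen to satisfy Assumption 3 as well. In both cases its solutions are unique in forward time.

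**Proof:** Part (i) follows from Lemma 1(a). Step 1 proves (ii), and Steps 2–4 prove (iii).

*Step 1.* Let Assumptions 1–3 hold, and let $\lambda,c>0$ satisfy $c+c_2\lambda<c_1$. We construct a gauge $a$, independent of the noise path and of $x_0$, such that

$$\tau\ge\max\{1,W_0/c\}\ \text{ and }\ M_a(\tau)\le\lambda\quad\Longrightarrow\quad T\le\tau. \tag{4}$$

Part (ii) follows by taking $\lambda>\Lambda$.

Choose $\varepsilon\in(0,1)$ with $\varepsilon\le c$ and $(c_2\lambda+\varepsilon)/(1-\varepsilon)\le c_1-c$. For each integer $j\ge2$ choose $\delta_j\in(0,1]$ with

$$\delta_j(\lambda+j\lambda+j+j^2\lambda)\le\varepsilon/2 .$$

Let $R_j,\beta_j$ be given by Assumption 3 for $\delta_j$. Take an increasing sequence

$$U_j>\max\{1/\varepsilon,\ R_j/\varepsilon^2,\ 4(c_2+1)j/\varepsilon\},$$

and set $a=1$ on $[1,U_2)$ and $a=j$ on $[U_j,U_{j+1})$.

Suppose that $\tau$ satisfies the premises of (4) but $T>\tau$. Write $W(s)$ for $W(x(s))$. Let $\sigma$ be the last $s\in[0,\tau-1]$ with $W(s)\le\varepsilon(\tau-s)$, or $\sigma=0$ if there is none. With $u_0=\tau-\sigma$ we have $W(\sigma)\le cu_0$ in both cases.

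Put $u_i=\varepsilon^iu_0$, and let $i_*$ be the last index with $u_i\ge1$. Partition $[\sigma,\tau]$ into

$$I_i=[\tau-u_i,\tau-u_{i+1}]\quad(i<i_*),\qquad I_{i_*}=[\tau-u_{i_*},\tau].$$

By (N1), $N_{a(u_i)}(\xi;I_i)\le\lambda u_i$. We claim that

$$\int_{I_i}b\cdot\xi\le(c_2\lambda+\varepsilon)u_i. \tag{5}$$

If $a(u_i)=1$, this follows from $|b|\le c_2$. This case includes $i=i_*$, since $u_{i_*}<1/\varepsilon$.

If $a(u_i)=j\ge2$, the choice of $\sigma$ gives $W\ge\varepsilon u_{i+1}=\varepsilon^2u_i>R_j$ on $I_i$. Along the solution, $\beta=\beta_j$ therefore satisfies $|\dot\beta|\le\delta_j(1+|\xi|)$ on $I_i$. Also $\int_{I_i}|\xi|\le j\lambda u_i$. For any absolutely continuous $z$ with $|z|\le j$, integration by parts gives

$$\begin{aligned}\int_{I_i}b\cdot\xi&=\int_{I_i}(b-\beta)\cdot\xi+\int_{I_i}\beta\cdot(\xi-\dot z)+[\beta\cdot z]_{\partial I_i}-\int_{I_i}\dot\beta\cdot z\\&\le\delta_jj\lambda u_i+(c_2+\delta_j)\int_{I_i}|\xi-\dot z|+2(c_2+1)j+\delta_jj(1+j\lambda)u_i .\end{aligned}$$

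The infimum over $z$ of the remaining integral is at most $\lambda u_i$. The choices of $\delta_j$ and $U_j$ now give (5).

Summing (5) and using (3), we obtain the contradiction

$$0<W(\tau)\le cu_0-c_1u_0+\frac{c_2\lambda+\varepsilon}{1-\varepsilon}u_0\le0 .$$

*Step 2.* For (iii), rescaling $r$ reduces the problem to $c_2=1$. Fix $\lambda>c_1$ with $\lambda<\Lambda_0$ in the first case and $\lambda<\Lambda$ in the second. There are an event $\Omega_0$ of positive probability, constants $\tau_0\ge1$ and $C$, and in the second case a gauge $a$, with the following property. On $\Omega_0$ we have $\int_0^{\tau_0}|\xi|\le C$ and, for all $\tau\ge\tau_0$,

$$\int_0^\tau|\xi|>\lambda\tau\quad\text{(first case)},\qquad M_a(\tau)>\lambda\quad\text{(second case)}. \tag{6}$$

Choose $\varepsilon\in(0,1/6)$ so small that

$$c_\varepsilon:=\frac{(1+3\varepsilon)c_1+\varepsilon}{1-3\varepsilon}\quad\text{satisfies}\quad c_\varepsilon+3\varepsilon(c_1+c_\varepsilon)\le\lambda. \tag{7}$$

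We first build a filter that tracks the direction of $\xi$. Let $\dot w=\xi-k(t)w$ and $w(0)=0$, where $k(t)=k_j>0$ on $[j,j+1)$. On this interval,

$$w(t)=e^{-k_j(t-j)}w(j)+w_j(t),\qquad w_j(t)=\int_j^te^{-k_j(t-s)}\xi(s)\,ds .$$

As $k_j\to\infty$, pathwise, $k_jw_j\to\xi$ in $L^1[j,j+1]$ and $w(j+1)\to0$. Hence deterministic $k_0,k_1,\dots$ can be chosen successively so that

$$\int_j^{j+1}|\dot w_j|+|w(j+1)|\le2^{-j-3}\varepsilon$$

outside an event of probability at most $2^{-j-2}P(\Omega_0)$. Remove these events from $\Omega_0$, which keeps positive probability. Since $\int_j^{j+1}|\dot w|\le|w(j)|+\int_j^{j+1}|\dot w_j|$, on $\Omega_0$ we have $\int_0^\infty|\dot w|\le\varepsilon/4$. In particular $|w|\le1$.

Define

$$p(w,t)=\frac{k(t)w}{\sqrt{k(t)^2|w|^2+\varepsilon^2e^{-2t}/4}} .$$

Then $|p|\le1$ and $p\cdot kw\ge k|w|-\varepsilon e^{-t}/2$. As $\xi=kw+\dot w$, it follows that on $\Omega_0$

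$$0\le d:=|\xi|-p\cdot\xi\le2|\dot w|+\tfrac\varepsilon2e^{-t},\qquad\int_0^\infty d\le\varepsilon. \tag{8}$$

*Step 3.* We construct the system. Take a smooth $\Psi$ on $\mathbb R^l$ with $0\le\Psi(y)\le\max\{1,|y|\}$, $|\nabla\Psi|\le1$, and $\Psi(y)=|y|$ for $|y|\ge1$. Let $\phi(y)=\chi_0(|y|)y/|y|$, where $\chi_0$ is smooth, takes values in $[0,1]$, vanishes on $[0,1]$ and equals one on $[2,\infty)$. Then $\nabla\Psi\cdot\phi=|\phi|$.

In the first case let $A\equiv1$. In the second let $A$ be smooth, nondecreasing and unbounded, with $A=1$ on $[0,1]$ and

$$AA'\le\varepsilon,\qquad 3\big(A(1+\lambda u)-1\big)\le a(u)-1\quad(u\ge1). \tag{9}$$

Such a function is obtained by rising slowly from $j$ to $j+1$ on an interval far enough to the right, for each $j\ge1$. Writing $A=A(\varrho)$, consider

$$\begin{aligned}\dot w&=\xi-k(t)w,\\ \dot y&=A^{-1}\big(\xi-(p\cdot\xi)\phi(y)\big),\\ \dot\varrho&=-c_1+\big[A^{-1}p+(1-A^{-1})\nabla\Psi(y)\big]\cdot\xi .\end{aligned} \tag{10}$$

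The equation for $y$ is modeled on hysteresis elements such as Dahl's friction law [15].

To realize (10) in $\mathbb R^{2l+1}$, let $\varrho=|x|$, and let $(w,y)$ be five times the last $2l$ coordinates of $x/|x|$. These are smooth functions on the unit sphere, and they form a chart on the open hemisphere where the first coordinate is positive. All cutoffs below are smooth with values in $[0,1]$.

- Multiply the first two right-hand sides by a cutoff that is compactly supported in this hemisphere and equals one at its points with $|(w,y)|\le4$. Use the third equation on the whole sphere.
- Multiply all terms except $-c_1$ by a cutoff in $\varrho$ that vanishes for $\varrho\le1/2$ and equals one for $\varrho\ge1$.
- Multiply the whole vector field by $\min\{1,\sqrt\varrho\}$.

The result has the form (1). It is locally Lipschitz in $x\ne0$ and equals $\dot x=-c_1x/\sqrt{|x|}$ near the origin, so solutions are forward unique. Assumptions 1 and 2 hold with $V=\varrho^2$ and $r(V)=2\varrho\min\{1,\sqrt\varrho\}$. For $\varrho\ge1$ we have $W=\varrho+1$, and $b$ is the bracket in (10).

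In the second case Assumption 3 holds with $\beta=\nabla\Psi(y)$, because $A\to\infty$ and, for $\varrho\ge1$,

$$|b-\beta|\le2/A,\qquad\beta_t+\beta_xf=0,\qquad\|\beta_xg\|\le2\sup\|\nabla^2\Psi\|/A .$$

*Step 4.* Start in the chart at $w=y=0$ and $\varrho(0)=2+c_1\tau_0+C$, and fix a path in $\Omega_0$. Under (10), $\frac{d}{dt}|y|\le d(t)$ whenever $|y|\ge2$, so (8) gives $|y|\le3$. Thus $|(w,y)|<4$, and the solution obeys (10) as long as $\varrho\ge1$. We show that $\varrho$ never reaches $1$.

In the first case, (6) and (8) give

$$\varrho(t)\ge\varrho(0)-c_1t+\int_0^t|\xi|-\varepsilon\ge\varrho(0)-c_1\tau_0-\varepsilon>1 .$$

In the second case, suppose that $\varrho$ first reaches $1$ at a finite time $\tau$. Since $\dot\varrho\ge-c_1-|\xi|$, we have $\tau>\tau_0$. Put

$$\mu=A^{-1}+(1-A^{-1})|\phi(y)|\in[A^{-1},1],\qquad J(s)=\int_s^\tau\mu|\xi| .$$

The second equation of (10) gives $\nabla\Psi\cdot\xi=A\dot\Psi+|\phi|\,p\cdot\xi$. Together with (8) and (9), this yields

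$$\dot\varrho\ge-c_1+\mu|\xi|-d+(A-1)\dot\Psi,\qquad|\dot A|\le\frac\varepsilon A(c_1+|\xi|)\le\varepsilon(c_1+\mu|\xi|). \tag{11}$$

We have $0\le\Psi\le3$ and $A-1\le\varepsilon(\varrho-1)$, and $A=1$ at time $\tau$. Integration by parts therefore gives

$$\int_s^\tau(A-1)\dot\Psi\ge-3\varepsilon(\varrho(s)-1)-3\varepsilon\big(c_1(\tau-s)+J(s)\big).$$

Integrating the first inequality of (11), we obtain

$$(1-3\varepsilon)\big(\varrho(s)-1+J(s)\big)\le(1+3\varepsilon)c_1(\tau-s)+\varepsilon,\qquad0\le s\le\tau .$$

Fix $u\in[1,\tau]$ and let $I=[\tau-u,\tau]$. The last inequality shows that $J(\tau-u)\le c_\varepsilon u$ and that $\varrho\le1+\lambda u$ on $I$. By (9), on $I$ we have $A\le a(u)$, and $z=(A-1)y$ satisfies $|z|\le a(u)$. Hence

$$\frac1{a(u)}\int_I|\xi|\le J(\tau-u)\le\lambda u .$$

Moreover $\xi-\dot z=A^{-1}\xi+(1-A^{-1})(p\cdot\xi)\phi-\dot Ay$, so (11) and (7) give

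$$\int_I|\xi-\dot z|\le J(\tau-u)+3\varepsilon\big(c_1u+J(\tau-u)\big)\le\lambda u .$$

Thus $M_a(\tau)\le\lambda$, which contradicts (6). ∎

**Remark 2:** By Remark 1, part (i) gives the almost sure conclusion of [1, Theorem 1] under $c_1\ge c_2\sqrt K$. The theorem itself needs no moments and no law of large numbers. Exactness refers to the two classes of systems; a particular system may tolerate more noise. ∎

To compute $\Lambda$ we use a version of Guasoni's stickiness [16]. A stationary process with right-continuous paths is *sticky* if, for all $L,\varepsilon>0$,

$$P\Big\{\sup_{0\le t\le L}|\xi(t)-\xi(0)|<\varepsilon\ \Big|\ \xi(s),\,s\le0\Big\}>0\quad\text{a.s.}$$

A stationary irreducible finite-state Markov chain is sticky and ergodic.

**Theorem 2:** Let $\xi$ be stationary and ergodic with $E|\xi(0)|<\infty$. Put $m=E\xi(0)$ and $\nu=\operatorname{ess\,inf}|\xi(0)|$. Then

$$\max\{|m|,\nu\}\le\Lambda\le\Lambda_0=E|\xi(0)| .$$

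If $\xi$ is sticky, then $\Lambda=\max\{|m|,\nu\}$. If $\xi$ is Gaussian with continuous paths, then $\Lambda=|m|$.

**Proof:** The value of $\Lambda_0$ is Birkhoff's theorem. For the lower bound take $a(u)=\lfloor\sqrt u\rfloor$. The choice $u=1$ gives $M_a(\tau)\ge\nu$, and $u=\tau$ gives $M_a(\tau)\ge\tau^{-1}(|\int_0^\tau\xi|-2\sqrt\tau)\to|m|$. It remains to prove the two matching upper bounds.

*Step 1.* Let $B(H,\lambda')$ be the set of paths such that

$$N_H(\xi;[-u,0])\le H+\lambda'u\quad\text{for all }u>0 .$$

We show that $P\{\xi\in B(H,\lambda')\}\to1$ as $H\to\infty$, for each $\lambda'>|m|$.

Put $\bar\xi=\xi\mathbf 1_{\{|\xi|\le M\}}$ and $z(t)=\int_{t-h}^t\big(1-\frac{t-s}h\big)\bar\xi(s)\,ds$. Then $|z|\le Mh$ and

$$\xi(t)-\dot z(t)=\xi(t)-\bar\xi(t)+\frac1h\int_{t-h}^t\bar\xi .$$

By the mean ergodic theorem, the norm of the right side has mean less than $\lambda'$ if first $M$ and then $h$ are large. Choose $H_0\ge\max\{1,Mh\}$ with $E|\xi(0)|<\lambda'H_0$. By Birkhoff's theorem, $\sup_u\{N_{H_0}(\xi;[-u,0])-\lambda'u\}$ is almost surely finite. The claim follows from (N1).

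*Step 2.* Let $\lambda'$ exceed the asserted value of $\Lambda$. We find $H$ such that

$$P\{\xi\in B(H,\lambda'),\ |\xi|\le\lambda'\text{ on }[0,L]\}>0\quad\text{for every }L>0. \tag{12}$$

In the sticky case choose $0<\varepsilon<\lambda'-\nu$. For large $H$, the event $\{\xi\in B(H,\lambda'),\ |\xi(0)|\le\lambda'-\varepsilon\}$ has positive probability. It depends only on the past, so stickiness gives (12).

In the Gaussian case we use a rotation argument as in [17]. Let $\zeta=\xi-m$ and $\varepsilon=(\lambda'-|m|)/2$. By Step 1, $P\{\zeta\in B(H_1,\varepsilon)\}>0$ for some $H_1$. Given $L$, separability provides a ball $D\subset C([0,L];\mathbb R^l)$ of diameter at most $\varepsilon$ such that

$$P\{\zeta\in B(H_1,\varepsilon),\ \zeta|_{[0,L]}\in D\}>0 .$$

With positive probability, both $\zeta$ and an independent copy $\zeta'$ have these two properties. The process $\xi'=m+(\zeta-\zeta')/\sqrt2$ has the law of $\xi$, and on that event $|\xi'|\le\lambda'$ on $[0,L]$. If $z,z'$ are test functions for $N_{H_1}$, then $(z-z')/\sqrt2$ is one for $N_{2H_1}$. Hence on the same event

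$$N_{2H_1}(\xi';[-u,0])\le|m|u+\sqrt2(H_1+\varepsilon u)\le2H_1+\lambda'u .$$

This proves (12) with $H=2H_1$.

*Step 3.* Fix $\lambda>\lambda'$ and a gauge $a$, and define

$$G_\tau=\{N_{a(u)}(\xi;[\tau-u,\tau])\le\lambda u\ \text{ for all }u\ge1\}.$$

Choose $L\ge1$ with $a(L)\ge H$ and $(\lambda-\lambda')L\ge H$. The event in (12) is contained in $G_L$. Indeed, (N1) handles $u\le L$, and for $u>L$, (N1) and (N3) give the bound $H+\lambda'u\le\lambda u$. By stationarity,

$$P(G_\tau)=p_0>0\quad\text{for all }\tau. \tag{13}$$

By Birkhoff's theorem, $G_\tau$ almost surely occurs for arbitrarily large $\tau$. Thus $\liminf M_a\le\lambda$ almost surely for every gauge, and $\Lambda\le\lambda$. ∎

Now let $\xi$ be a stationary Gaussian process with continuous paths, mean $m$ and covariance function $\Gamma\not\equiv0$. Put

$$q(t)=\frac1t\int_0^t\|\Gamma(s)\|\,ds .$$

By the classical criterion [18], $\xi$ is ergodic if and only if $q(t)\to0$.

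**Theorem 3:** Let $\xi$ be such a process, with $q(t)\to0$.

(i) Let Assumptions 1–3 hold and let $0<c<c_1-c_2|m|$. There are $\kappa,t_*>0$, independent of $x_0$, such that every solution process satisfies

$$P\{T>t\}\le e^{-\kappa/q(t)}\qquad\text{for }t\ge\max\{t_*,W_0/c\}. \tag{14}$$

If $q(t)\log t\to0$, then $E(T-W_0/c)_+^k$ is bounded uniformly in $x_0$ for every $k\ge1$. In particular, for a constant $C$ independent of $x_0$,

$$ET\le\frac1c\int_0^{V(x_0)}\frac{dv}{r(v)}+C .$$

(ii) Let $\xi$ be scalar with $m=0$ and $\Gamma\ge0$. For any $c_1,c_2>0$ there are an autonomous scalar system, satisfying Assumptions 1–3 with these constants and having forward unique solutions, and an initial state such that

$$P\{T>t\}\ge\frac12\exp\Big(-\frac{16c_1^2}{c_2^2\,q(t)}\Big)\qquad\text{for all }t>0. \tag{15}$$

For such a noise, $ET<\infty$ holds for all initial states and all systems satisfying Assumptions 1–3, with arbitrary $c_1,c_2$, if and only if $q(t)\log t\to0$.

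**Proof:** *Step 1.* Choose $c'>c$, $\lambda>|m|$ and $\varepsilon>0$ with $c'+c_2(\lambda+\varepsilon)<c_1$. Let $a$ be the gauge in (4) for the pair $\lambda+\varepsilon$, $c'$. Let $G_\tau$ and $p_0$ be as in (13) for $a$ and $\lambda$. Set $t_*=c'/c$, fix $t$ as in (14), and put $\mathcal J=[ct/c',t]$. Define

$$\mathcal B=\{\eta\in L^1([0,t];\mathbb R^l):M_a(\tau;\eta)>\lambda+\varepsilon\ \text{ for all }\tau\in\mathcal J\}.$$

This set contains all sufficiently large constant functions. Let $F$ be the $L^1$ distance to $\mathcal B$. By (4), $T>t$ implies $F(\xi)=0$.

Let $\eta\in\mathcal B$. If $\tau\in\mathcal J$ and $G_\tau$ occurs, then (N2) gives

$$\sup_{0<u\le\tau}\frac1u\int_{\tau-u}^\tau|\xi-\eta|>\varepsilon .$$

By the one-sided Hardy–Littlewood maximal inequality, the set of such $\tau$ has measure at most $\varepsilon^{-1}\|\xi-\eta\|_{L^1}$. Taking the infimum over $\eta$ and then expectations, we get

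$$F(\xi)\ge\varepsilon\int_{\mathcal J}\mathbf 1_{G_\tau}\,d\tau,\qquad EF(\xi)\ge\varepsilon p_0(1-c/c')\,t .$$

We now use Gaussian concentration [19]. If $X$ is a Gaussian vector in a separable Banach space and $F$ is 1-Lipschitz, then $P\{F(X)\le EF(X)-s\}\le e^{-s^2/(2v)}$ for $s>0$. Here $v$ is the supremum of the variances of $\ell(X)$ over linear functionals $\ell$ of norm at most one. In $L^1[0,t]$,

$$v\le\int_0^t\!\!\int_0^t\|\Gamma(s-s')\|\,ds\,ds'\le2t^2q(t).$$

This proves (14) with $\kappa=\varepsilon^2p_0^2(1-c/c')^2/4$.

If $q(t)\log t\to0$, then $e^{-\kappa/q(t)}\le C_kt^{-k-1}$ for $t\ge t_*$. Hence $P\{T>W_0/c+s\}\le C_ks^{-k-1}$ for $s\ge t_*$, and the moment bounds follow by integration.

*Step 2.* With $\chi(x)=\min\{1,|x|\}$, consider

$$\dot x=\operatorname{sgn}(x)\sqrt{\chi(x)}\,\big(-c_1+c_2\chi(x)\xi\big). \tag{16}$$

Take $V=x^2$ and $r(V)=2|x|\sqrt{\chi(x)}$, so that $b=c_2\chi$. Assumptions 1–3 hold. Forward uniqueness follows from local Lipschitz continuity off the origin and Lemma 1(b).

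Let $S$ be the symmetric set of paths such that $c_2|\int_0^s\xi|<x_0-1+c_1s$ for all $s\ge0$. By ergodicity we can fix $x_0>1$ with $P\{\xi\in S\}\ge1/2$. For $t>0$ put

$$Y=\frac{2c_1}{c_2\,t\,q(t)}\int_0^{2t}\xi,\qquad h(s)=E[\xi(s)Y].$$

Since $\Gamma\ge0$, we have $h\ge2c_1/c_2$ on $[0,t]$. Also $\operatorname{Var}\int_0^{2t}\xi\le4\operatorname{Var}\int_0^t\xi\le8t^2q(t)$, so $EY^2\le32c_1^2/(c_2^2q(t))$.

If $\xi-h\in S$, then $x_0-c_1s+c_2\int_0^s\xi>1$ for $s\le t$. This expression is then the solution of (16) on $[0,t]$, so $T>t$. The Cameron–Martin formula and the symmetry of $S$ give the standard shift bound

$$P\{\xi-h\in S\}=e^{-EY^2/2}\,E[\mathbf 1_S(\xi)\cosh Y]\ge\tfrac12e^{-EY^2/2},$$

which proves (15).

Finally, suppose that $q(t_j)\log t_j\ge\delta>0$ along a sequence $t_j\to\infty$. Choose constants with $16c_1^2<c_2^2\delta$. Then (15) gives $ET\ge t_jP\{T>t_j\}\to\infty$. Together with (i), this proves the equivalence. ∎

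**Remark 3:** The estimate $ET\le W_0/(c_1-2c_2\sqrt K)$ in [1, Theorem 1] fails under the hypotheses stated there. Take $\Gamma(t)=K_0/\sqrt{\log(e+|t|)}$ with $0<K_0<K<c_1^2/(4c_2^2)$. This is a covariance by Pólya's criterion. It is Lipschitz and tends to zero, so the centered Gaussian process has continuous paths and is ergodic. System (16) with this noise meets the hypotheses of that theorem. Since $q\ge\Gamma$, (15) gives $P\{T>t\}\ge\frac12\exp(-C\sqrt{\log(e+t)})$ for a constant $C$. Thus $T$ is almost surely finite but has no finite moment of positive order. ∎

For the following corollary, let $D_s=\operatorname{diag}(s^{\ell_1},\dots,s^{\ell_n})$ with all $\ell_i>0$.

**Corollary 1:** Let $f(x)$ and $g_0(x)$ be continuous and vanish at the origin. Suppose that, for some $\gamma>0$ and all $s>0$,

$$f(D_sx)=s^{-\gamma}D_sf(x),\qquad g_0(D_sx)=s^{-\gamma}D_sg_0(x),$$

and that the origin of $\dot x=f(x)$ is asymptotically stable. Let $g=\psi g_0$, where $\psi$ is a continuous scalar function with a finite limit at infinity.

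Then (1) is finite-time attractive for every centered stationary ergodic Gaussian noise with continuous paths, whatever its variance, and Theorem 3(i) applies. If $\psi(0)=0$, the origin is also stable in probability and no solution can leave it.

**Proof:** By Rosier's theorem [20], for $k>\max\{\gamma,\ell_1,\dots,\ell_n\}$ there is a positive definite, proper $C^1$ function $V$ with $V(D_sx)=s^kV(x)$ and $V_xf<0$ off the origin. Put $r(v)=v^{1-\gamma/k}$. The functions $V_xf/r(V)$ and $b_0=(V_xg_0)^\top/r(V)$ are continuous off the origin and invariant under $D_s$. Compactness of $\{V=1\}$ and boundedness of $\psi$ give Assumption 2, with $b=\psi b_0$.

Approximate $\psi(\infty)b_0$ within $\delta/2$ on $\{V=1\}$ by a polynomial map $Q$, and set $\beta(x)=Q(D_{V(x)^{-1/k}}x)$. Then $|b-\beta|\le\delta$ for large $|x|$. The functions $\beta_xf$ and $\beta_xg_0$ are continuous off the origin and homogeneous of degree $-\gamma$, so they vanish at infinity. Thus Assumption 3 holds. The conclusions follow from Theorems 1–3 and Lemma 1(b). ∎

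## IV. ILLUSTRATIVE EXAMPLES

**Example 1:** The first example of [1] is

$$\dot x_1=-x_1^{1/3}-\tfrac12x_1+\tfrac23x_2+x_1^{1/3}\xi_1,\qquad\dot x_2=-x_2^{1/3}-x_2+\tfrac13x_1+x_2^{1/3}\xi_2 .$$

For $V=|x|^2/2$ we have $V_xf\le-|x|^{4/3}-|x|^2/6$ and $|V_xg|\le|x|^{4/3}$. Take $r(V)=|x|^{4/3}+|x|^2/6$ and $c_1=c_2=1$. With these constants the criterion of [1] requires $K<1/4$.

Here $b\to0$ at infinity, so Assumption 3 holds, and $W=9\log(1+|x|^{2/3}/6)$. Let $\xi$ be a centered stationary Ornstein–Uhlenbeck process of any variance. Then $q(t)=O(1/t)$, so the time of first arrival at the origin has an exponential tail. For each $\varepsilon>0$,

$$ET\le9(1+\varepsilon)\log\big(1+|x_0|^{2/3}/6\big)+C_\varepsilon .$$

**Example 2:** Consider a double integrator with a random actuator gain,

$$\dot x_1=x_2,\qquad\dot x_2=(1+\xi(t))\,u,\qquad u=-x_1^{1/5}-x_2^{1/3}.$$

The noise-free loop is asymptotically stable [21]. Corollary 1 applies with $(\ell_1,\ell_2)=(5,3)$, $\gamma=2$ and $\psi\equiv1$. For centered stationary ergodic Gaussian noise with continuous paths, every solution therefore reaches the origin almost surely. This holds even though, for large variance, the control acts with the wrong sign nearly half of the time.

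**Example 3:** Zero mean alone does not remove the threshold. A symmetric telegraph noise with values $\pm\sigma$ has $\Lambda=\sigma$ by Theorem 2. In contrast, a centered stationary irreducible Markov chain on $\{-\sigma,0,\sigma\}$ has $\Lambda=0$, however rarely it visits $0$. The powers of these two noises can be arbitrarily close. Yet the second is tolerated by every system satisfying Assumptions 1–3, while the first defeats some such system whenever $c_2\sigma>c_1$.

## V. CONCLUSION

We determined, for each locally integrable noise, the exact threshold in the finite-time Lyapunov criterion for random nonlinear systems, with and without slow variation of the noise gain at infinity. Under slow variation, a stationary ergodic Gaussian noise enters the threshold only through its mean, and its correlations control the tail of the settling time. The critical cases $c_1=c_2\Lambda_0$ and $c_1=c_2\Lambda$ remain open, as do sharp tail estimates for oscillating covariances and for non-Gaussian noise.
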